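# No Logarithmic Gain in Fixed-Dimensional Minimax Estimation of the 1-Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Churilov has claimed that, for all $p\ge1$ and $d>2p$, the minimax absolute risk for estimating $W_p(P,Q)$ on $[0,1]^d$ has order $(N\log N)^{-1/d}$, where $N$ is the smaller sample size. We show that this statement is false, so it has no proof, simpler or otherwise. For every $d\ge3$ and $\varepsilon>0$, the risk for $W_1$ is at least $c_{d,\varepsilon}N^{-1/d}(\log N)^{-\varepsilon}$. Hence no estimator of $W_1$ improves on the plug-in rate by a positive power of $\log N$. The lower bound also holds for $1\le p\le p_0$, with $p_0=p_0(d,\varepsilon)>1$, and it has a counterpart for squared loss. We do not decide the claimed rate for larger $p$. The proof is elementary: a bit is hidden in the matching number of a bipartite graph, and nested copies of the graph are realized as a Euclidean transport problem.

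**Keywords.** Wasserstein distance; minimax lower bounds; bipartite matching; secret sharing.

**MSC 2020.** Primary 62G05; Secondary 49Q22, 05C70.

## 1 Introduction

Write $\mathcal P_d$ for the Borel probability measures on $[0,1]^d$, and let

$$W_p(P,Q):=\Big(\inf_{\pi\in\Pi(P,Q)}\int\|x-y\|_2^p\,d\pi(x,y)\Big)^{1/p}.$$

We observe independent samples of sizes $n$ and $m$ from $P,Q\in\mathcal P_d$ and wish to estimate this number. Put $N:=n\wedge m$.

For $d>2p$, the distance between the empirical measures has error $O(N^{-1/d})$ [5]. Niles-Weed and Rigollet [10] proved a minimax lower bound of order $(N\log N)^{-1/d}$ and posed the problem of closing the gap. Liang [8] independently obtained a slightly weaker bound for $p=1$. The same gap appears in the recent bounds of Kato and Wang [7].

The main theorem of Churilov [4, Theorem 2.2] asserts that the lower bound of [10] is sharp whenever $d>2p$. That theorem cannot be given a simpler proof, because it fails in every dimension $d\ge3$. We prove the following instead.

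**Informal main theorem.** For $p=1$ and fixed $d\ge3$, the minimax absolute risk is $N^{-1/d}(\log N)^{-o(1)}$. For all $p$ sufficiently close to $1$, depending on $d$, the risk exceeds $(N\log N)^{-1/d}$ by an unbounded factor.

**Proof strategy and sources.** There are three steps.

1. *A hidden matching number.* We construct two random subgraphs of a graph with $M$ edges. They look alike on any set of fewer than $k$ edges, yet their matching numbers differ by at least $Mk^{-\varepsilon}$. We use the secret-sharing view of approximate degree from [2], and the dual polynomial for OR due to Špalek [12] and Bun and Thaler [3]. The layered design is inspired by the matching query lower bounds of Behnezhad, Roghani and Rubinstein [1], although we need exact equality of marginals.
2. *A Euclidean realization.* The graph becomes a flow network, drawn so that the vertices nearest to the midpoint of an arc are its endpoints. This is the condition of Gabriel and Sokal [6]. We obtain it by the concentric-shell subdivision used in mesh generation [11].
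3. *Iteration.* We substitute the network into itself $J$ times, in the manner of Moore and Shannon [9]. Recovering the bit then requires observing $k^J$ suitably placed atoms, while the change in distance shrinks only by $k^{-\varepsilon J}$. We take $k^J\asymp\log N$ and finish with the standard two-prior argument.

**Organization of the paper.** Section 2 states the results. Sections 3, 4 and 5 carry out the three steps, and Section 6 derives the minimax bound.

## 2 Main theorem and structural results

Define

$$\mathfrak M^{\rm abs}_{n,m,d,p}:=\inf_{\widehat W}\sup_{P,Q\in\mathcal P_d}\mathbb E|\widehat W-W_p(P,Q)|,$$

and define $\mathfrak M^{\rm sq}_{n,m,d,p}$ in the same way with squared loss.

### 2.1 Previously known bounds

**Theorem 2.1** ([5, Theorem 1]; [10, Theorem 11]). *Let $p\ge1$ and $d>2p$. The empirical measure $P_n$ of any $P\in\mathcal P_d$ satisfies $\mathbb E W_p(P_n,P)^p\le C_{d,p}n^{-p/d}$. Moreover, $\mathfrak M^{\rm abs}_{N,N,d,p}\gtrsim_{d,p}(N\log N)^{-1/d}$.*

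We use only the first assertion, and only for the upper bounds in Corollary 2.3(ii).

### 2.2 Main results

**Theorem 2.2** (Lower bound near $p=1$). *Let $d\ge3$ and $\varepsilon>0$. There are $p_0\in(1,3/2)$ and $c>0$, depending only on $d$ and $\varepsilon$, such that for $1\le p\le p_0$ and $N=n\wedge m\ge2$,*

$$\mathfrak M^{\rm abs}_{n,m,d,p}\ge cN^{-1/d}(\log N)^{-\varepsilon},\qquad \mathfrak M^{\rm sq}_{n,m,d,p}\ge c^2N^{-2/d}(\log N)^{-2\varepsilon}.$$

**Corollary 2.3.** *Fix $d\ge3$.*

*(i) If $1\le p\le p_0(d,\frac1{2d})$, then $d>2p$ and, as $N\to\infty$,*

$$(N\log N)^{1/d}\,\mathfrak M^{\rm abs}_{n,m,d,p}\to\infty,\qquad (N\log N)^{2/d}\,\mathfrak M^{\rm sq}_{n,m,d,p}\to\infty.$$

*Thus both rates in [4, Theorem 2.2] are false for these $p$.*

*(ii) For $p=1$, the absolute and squared minimax risks are $N^{-1/d}(\log N)^{-o(1)}$ and $N^{-2/d}(\log N)^{-o(1)}$, respectively.*

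*Proof.* Part (i) and the lower bounds in (ii) follow from Theorem 2.2. The plug-in error is at most $W_1(P_n,P)+W_1(Q_m,Q)$. Each term has mean $O(N^{-1/d})$ by Theorem 2.1, and variance at most $d/N$ by the Efron–Stein inequality. This gives both upper bounds. ∎

**Remark 2.4** (The gap in [4]). Propositions 12.2, 12.8 and 13.5 of [4] split the cost on each pair of grid cells into a baseline, an affine term and a residual. They then add empirical error bounds for the separate terms. However, the infimum over couplings does not split in this way. In particular, the baseline is treated as deterministic, although its integral depends on the unknown coupling. Minimizing that integral is the grid transport problem itself.

### 2.3 The combinatorial core

Two laws on a finite product set *agree below order $k$* if their marginals coincide on every set of fewer than $k$ coordinates.

Let $G$ be a bipartite graph with edges $1,\dots,M$. For $z\in\{0,1\}^M$, delete the edges with $z_i=1$. The *deficiency* $\operatorname{def}(z)$ is the number of left vertices missed by a maximum matching of the remaining graph. By the defect form of Hall's theorem,

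$$\operatorname{def}(z)=\max_S\big(|S|-|\partial S|\big).\tag{1}$$

Here $S$ ranges over sets of left vertices, and $\partial S$ is the neighborhood of $S$ in the remaining graph.

**Proposition 2.5** (Hidden deficiency). *For all $\varepsilon,C>0$ there exist integers $k\ge2$, $M>\Gamma\ge1$ and $\Delta\ge0$, a bipartite graph with $M$ edges, and laws $\mu_0,\mu_1$ on $\{0,1\}^M$ such that:*

*(a) $\mu_0$ and $\mu_1$ agree below order $k$;*

*(b) $\operatorname{def}(z)=\Delta+\Gamma\xi$ whenever $\xi\in\{0,1\}$ and $z\in\operatorname{supp}\mu_\xi$;*

*(c) $\Gamma/M\ge Ck^{-\varepsilon}$.*

## 3 A bipartite graph with hidden deficiency

### 3.1 Sharing one sign

The following lemma is a symmetrized form of the construction in [3, 12].

**Lemma 3.1.** *Let $\lambda\ge1$ and $R\ge2$ be integers, and put $D:=R\lambda^2+1$. There are laws $\nu_+,\nu_-$ on $\{\pm1\}^D$, with rational probabilities, that agree below order $\lambda+1$. Both are invariant under coordinate permutations and under a global sign change. The two constant vectors have total mass $0$ under $\nu_+$ and at least $1-7/R$ under $\nu_-$.*

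*Proof.* On $I:=\{0,1\}\cup\{Ri^2:1\le i\le\lambda\}$ define

$$\omega(s):=\prod_{s'\in I\setminus\{s\}}(s'-s)^{-1}.$$

By Lagrange interpolation, $\sum_s\omega(s)f(s)=0$ for every polynomial $f$ of degree at most $\lambda$. So the normalized positive and negative parts of $\omega$ have the same moments up to order $\lambda$. We have $\omega(0)>0>\omega(1)$ and

$$\frac{|\omega(Ri^2)|}{\omega(0)}=\frac1{Ri^2-1}\cdot\frac{2(\lambda!)^2}{(\lambda-i)!\,(\lambda+i)!}\le\frac4{Ri^2}.$$

Thus the normalized positive part puts mass at least $1-7/R$ at $0$. The negative part is supported in $\{1,\dots,D-1\}$.

Draw $s$ from the positive part for $\nu_-$, and from the negative part for $\nu_+$. Choose a uniform vector with exactly $s$ minus signs, and multiply it by an independent uniform sign. Given $s$, the probability of a pattern on $j$ coordinates is a polynomial in $s$ of degree at most $j$. The laws therefore agree below order $\lambda+1$. ∎

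### 3.2 Proof of Proposition 2.5

Fix an integer $t>2/\varepsilon$. Choose an integer $K\ge 1$ and then $R$ so that

$$tK^t\frac{4^{K+1}}{(K+1)!}\le\frac14,\qquad R:=28tK^t.\tag{2}$$

Let $\lambda\ge3$ be an integer, to be chosen last. Put $k:=(\lambda-1)^t$, and take $D$ and $\nu_\pm$ from Lemma 3.1.

For some $q$, there is a bipartite graph $H$ of girth at least $k$ with $2q$ vertices of degree $D$ on one side and $q$ vertices of degree $2D$ on the other. To obtain it, start from the complete bipartite graph with sides $2D$ and $D$, and iterate the following standard covering. Replace a graph $(V,E)$ by the graph on $V\times\mathbb F_2^E$ in which $(u,\alpha)$ is joined to $(v,\alpha+\mathbf 1_e)$ for each edge $e=uv$. Degrees are preserved. A cycle projects to a closed non-backtracking walk that uses every edge an even number of times, so the girth at least doubles.

**Step 1: the random signs.** Take disjoint sets $V_0,\dots,V_t$ of $q$ *sites* each, and say that the sites of $V_j$ have level $j$. A site $w$ of level $j\ge1$ owns two *gates* $(w,+)$ and $(w,-)$, also of level $j$. Join the gates of level $j$ to the sites of level $j-1$ by a copy of $H$, and write $g\sim v$ for adjacency.

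Give the sites independent uniform signs $x_v$. Given $x$, each gate $g=(w,\sigma)$ independently draws a vector $s_g=(s_{gv})_{v\sim g}$ from $\nu_{\sigma x_w}$. For $\xi\in\{0,1\}$, define

$$y_{gv}:=x_vs_{gv}\quad(g\sim v),\qquad y_v:=-x_v\quad(v\in V_0),\qquad y_v:=(-1)^\xi x_v\quad(v\in V_t).$$

We claim that the two laws of $y$ agree below order $k$. By Fourier inversion, it suffices to compare the means of products of fewer than $k$ distinct coordinates. A product with no factor $y_v$, $v\in V_t$, does not depend on $\xi$. We show that every other such product has mean zero.

Suppose that one has nonzero mean. Let $F$ be the set of edges $gv$ for which $y_{gv}$ is a factor, and let $F_j$ be its part in the $j$th copy of $H$. Each $F_j$ is a forest, since it has fewer than $k$ edges. By the sign symmetry of $\nu_\pm$, every gate has even degree in $F$.

Call a gate *heavy* if this degree exceeds $\lambda$. Conditionally on $x$, the variables $s_{gv}$ of any other gate contribute a factor that does not depend on $x$. Consequently, if $x_v$ occurs to an odd power in the product, then $v$ owns a heavy gate. Otherwise, averaging over $x_v$ would give zero.

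Let $h_j$ count the heavy gates of level $j$. The last observation gives $h_t\ge1$. A forest has at least $\sum_u(\deg u-2)_+$ leaves, so $F_j$ has at least $(\lambda-1)h_j$ leaves. These leaves are sites, because gates have even degree. If $j\ge2$, the sign of each such site occurs exactly once in the product, so the site owns a heavy gate. Hence $h_{j-1}\ge(\lambda-1)h_j$ for $j\ge2$. It follows that $|F_1|\ge\lambda h_1\ge k$, a contradiction.

**Step 2: the random graph.** A *block* of level $j$ is a set of $K^{t-j}$ vertices. Each block below has the level of the site or gate that indexes it.

- The right side has a block $\mathsf R(v,\sigma)$ for every site $v$ and sign $\sigma$.
- The left side has a block $\mathsf L(v)$ for every $v\in V_0\cup V_t$, and a block $\mathsf L(g,\tau)$ for every gate $g$ and sign $\tau$.

Join the following pairs of blocks by complete bipartite graphs:

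- $\mathsf L(v)$ and $\mathsf R(v,y_v)$;
- $\mathsf L(g,\tau)$ and $\mathsf R(g)$;
- $\mathsf L(g,\tau)$ and $\mathsf R(v,\tau y_{gv})$, for each $v\sim g$.

This is a random subgraph of the fixed graph $G'$ formed by all edges that occur for some sign vector $y$. The graph $G'$ has at most $16qtDK^{2t}$ edges. The presence of each edge depends on at most one coordinate of $y$. Thus the laws $\mu_0',\mu_1'$ of the deletion vector agree below order $k$.

Call $\mathsf R(v,x_v)$ *free* and $\mathsf R(v,-x_v)$ *reserved*. For $v\sim g$, the block $\mathsf L(g,\tau)$ is joined to the free block of $v$ exactly when $s_{gv}=\tau$. Call $\mathsf L(g,\tau)$ *stuck* if $s_g\equiv-\tau$. A gate has at most one stuck block. Given $x$, it has none if $\mathsf R(g)$ is free, and it has one with probability at least $1-7/R$ if $\mathsf R(g)$ is reserved.

**Step 3: the expected deficiencies.** First let $\xi=1$. Let $S$ be the union of all the blocks $\mathsf L(v)$ and all the stuck blocks. Every neighbor of $S$ lies in a reserved block.

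The reserved blocks of level $0$ have the same total size as the blocks $\mathsf L(v)$, $v\in V_0$. Each of the $qt$ other reserved blocks is offset by a stuck block of equal size, except with probability at most $7/R$. The blocks $\mathsf L(v)$, $v\in V_t$, supply $q$ further vertices. By (1) and (2),

$$\mathbb E_{\mu'_1}\operatorname{def}\ge q-qtK^t\cdot\frac7R=\frac{3q}4.$$

Now let $\xi=0$. Match each $\mathsf L(v)$ to $\mathsf R(v,y_v)$, and each stuck block $\mathsf L(g,\tau)$ to $\mathsf R(g)$. These right blocks are distinct, and none is a free block of level below $t$. Assign every remaining block $\mathsf L(g,\tau)$ to the free block of a uniformly chosen $v\sim g$ with $s_{gv}=\tau$, making the choices independently.

The free block of $v$ has room for $K$ assigned blocks. Let $X_v$ be the number it receives. Given $x$, the $2D$ gates adjacent to $v$ act independently. Each sends at most one block to $v$, and by permutation invariance it does so with probability at most $2/D$. Therefore

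$$\mathbb E(X_v-K)_+\le\mathbb E\binom{X_v}{K+1}\le\binom{2D}{K+1}\Big(\frac2D\Big)^{K+1}\le\frac{4^{K+1}}{(K+1)!}.$$

Leave the excess blocks unmatched. Summing over the $qt$ sites of level below $t$ and using (2) gives $\mathbb E_{\mu'_0}\operatorname{def}\le q/4$.

**Step 4: making the deficiencies deterministic.** Let $U$ be a common denominator of the probabilities in $\mu_0'$ and $\mu_1'$. For each $\xi$, take a list $z^1,\dots,z^U$ whose empirical law is exactly $\mu'_\xi$. Let $G$ consist of $U$ disjoint copies of $G'$. Define $\mu_\xi$ by assigning the list to these copies in uniformly random order.

The deficiency is now always $U\,\mathbb E_{\mu'_\xi}\operatorname{def}$. This proves (b), with

$$\frac\Gamma M\ge\frac1{32tK^{2t}(R\lambda^2+1)}.$$

Since $t\varepsilon>2$, property (c) holds for large $\lambda$.

For (a), specify the values of fewer than $k$ coordinates, lying in $j$ of the copies. Let $f_1,\dots,f_j$ be the indicators of the specified patterns in those copies. The probability of the whole pattern is

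$$\frac{(U-j)!}{U!}\sum_{i_1,\dots,i_j\text{ distinct}}\ \prod_{l=1}^jf_l(z^{i_l}).$$

By inclusion–exclusion over coincidences among the indices, this is a fixed polynomial in the quantities

$$\sum_{i=1}^U\prod_{l\in I}f_l(z^i)=U\,\mathbb E_{\mu'_\xi}\prod_{l\in I}f_l,\qquad I\subset\{1,\dots,j\}.$$

Each product depends on fewer than $k$ coordinates, so these quantities do not depend on $\xi$.

Finally, deleting an edge raises the deficiency by $0$ or $1$. If $\Gamma\ge M$, then $\mu_1$ would delete every edge and $\mu_0$ none, contrary to (a). Hence $\Gamma<M$. ∎

## 4 An exact Euclidean flow model

Fix $d\ge3$ and $\varepsilon>0$, and put $\kappa:=1/(8\sqrt d)$. Apply Proposition 2.5 with $C=2/\kappa$. From now on, implicit constants may depend on the resulting graph and on its drawing below, and hence only on $d$ and $\varepsilon$.

### 4.1 From matchings to flows

An arc $e$ of a directed graph has tail $e^-$ and head $e^+$. The *divergence* of a function $\phi$ on the arcs is the signed measure $\sum_e\phi_e(\delta_{e^-}-\delta_{e^+})$. A vertex set is *closed* if no arc leaves it.

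**Lemma 4.1.** *There is a finite directed graph $\mathcal N$ with distinct degree-one vertices $a_i,b_i$ $(0\le i\le M)$, called ports, in which $a_1,\dots,a_M$ are tails of arcs. It carries a signed measure $\theta$, vanishing at every port, with the following property. For $\xi\in\{0,1\}$ and $z\in\operatorname{supp}\mu_\xi$, put*

$$\theta_{\xi,z}:=\theta+\sum_{i=1}^Mz_i(\delta_{a_i}-\delta_{b_i})-\Gamma\xi(\delta_{a_0}-\delta_{b_0}).$$

*Then:*

*(i) $\theta_{\xi,z}$ is the divergence of a function with values in $[0,\Gamma]$;*

*(ii) $\theta_{\xi,z}(A)=0$ for some closed set $A$ such that $a_0\in A$, $b_0\notin A$, and $b_i\in A$ implies $a_i\in A$.*

*These properties are preserved when arcs are subdivided.*

*Proof.* To the vertices of $G$ add $a_i,b_i,\alpha_i,\beta_i$ for $0\le i\le M$. Below, $u$ denotes a left vertex of $G$ and $v$ a right vertex. For each edge $i=uv$, introduce the arcs

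$$u\to\alpha_i,\qquad\beta_i\to v,\qquad\beta_i\to\alpha_i,\qquad a_i\to\alpha_i,\qquad\beta_i\to b_i.$$

Also introduce all arcs $u\to\alpha_0$ and $\beta_0\to v$, together with $\alpha_0\to a_0$ and $b_0\to\beta_0$.

Take a maximum matching after the deletions $z$, and define a flow as follows.

- If edge $i$ is in the matching, put one unit on each of its first two arcs.
- If it is present but unused, put one unit on its third arc.
- If it is deleted, put one unit on each of its last two arcs.
- For each unmatched $u$ or $v$, put one unit on $u\to\alpha_0$ or $\beta_0\to v$.
- Put $\Gamma\xi$ units on each of $\alpha_0\to a_0$ and $b_0\to\beta_0$.

The divergence is $1$ at each $u$ and $\beta_i$, and $-1$ at each $v$ and $\alpha_i$, for $i\ge1$. At $\alpha_0$ it is $\Gamma\xi-\operatorname{def}(z)=-\Delta$. At $\beta_0$ it is $\Delta+\#\{v\}-\#\{u\}$. None of these values depends on $(\xi,z)$, and they define $\theta$. The values at the ports are as required, which proves (i).

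For (ii), let $S$ attain the maximum in (1). The set $S\cup\partial S\cup\{\alpha_0,a_0\}$ has mass $\operatorname{def}(z)-\Delta-\Gamma\xi=0$. For each edge $i$ whose left end is in $S$, add $\alpha_i$ and $a_i$. If that edge is present, also add $\beta_i$ and $b_i$. In either case the added mass is zero. The resulting set is closed and satisfies the port conditions.

When an arc is subdivided, give the new vertices mass zero and keep the same flow on each piece. Put the new vertices in $A$ exactly when the original tail is in $A$. ∎

### 4.2 Drawing the network

Let $B$ be the closed unit ball of $\mathbb R^d$, let $\mathbf e$ be a unit vector, and put $\rho:=\kappa M^{-1/d}$. Using a cubic grid of centers, choose maps $\Phi_i(x)=c_i+\rho x$, $1\le i\le M$, such that the balls $\Phi_i(B)$ are disjoint and lie in the interior of $B$. The set

$$\Omega:=\operatorname{int}B\setminus\bigcup_i\Phi_i(B)$$

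is open and connected. For a straight arc $e$, let $o_e$ be its midpoint and $\ell_e$ half its length. Let $B_e$ be the closed ball with center $o_e$ and radius $\ell_e$.

**Lemma 4.2.** *Some subdivision of $\mathcal N$ has a straight-line embedding with*

$$a_0=\mathbf e,\qquad b_0=-\mathbf e,\qquad a_i=\Phi_i(\mathbf e),\qquad b_i=\Phi_i(-\mathbf e)\quad(i\ge1),$$

*such that each set $B_e\setminus\{e^-,e^+\}$ lies in $\Omega$ and contains no vertex.*

*Proof.* At each port, start its arc with a short segment that enters $\Omega$ normally to the boundary sphere. Place the other vertices in $\Omega$, and complete the arcs by polygonal paths in $\Omega$. Since $d\ge3$, a generic perturbation that keeps the normal segments fixed makes all segments disjoint except at common endpoints. Let $\ell$ be the least segment length.

Subdivide every segment at distances $\eta,2\eta,\dots$ from each of its ends, leaving a middle piece of length in $[\eta,3\eta)$. We show that every sufficiently small $\eta$ works, using the following observation.

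$(*)$ If $e$ lies on a ray from a point $o$, with endpoints at distances $s<s'$ from $o$, then every other point of $B_e$ is at distance strictly between $s$ and $s'$ from $o$.

Let $e$ be a piece of a segment $I$. The ball $B_e$ meets $I$ only in $e$, and for small $\eta$ it misses all segments disjoint from $I$. Suppose another segment $I'$ shares an endpoint $o$ with $I$. For small $\eta$, the ball $B_e$ misses $I'$ unless $e$ lies within $\ell/4$ of $o$. In that case, the distances from $o$ to the ends of $e$ are consecutive multiples of $\eta$. No vertex of $I'$ lies at an intermediate distance, so $(*)$ excludes all its vertices from $B_e\setminus\{e^-,e^+\}$.

If $I$ does not end at a port, compactness gives $B_e\subset\Omega$ for small $\eta$. If it does, apply $(*)$ with $o$ the center of the sphere containing that port. The other boundary spheres are at positive distance from $I$. ∎

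From now on, $\mathcal N$ denotes this embedded subdivision.

## 5 Nested networks and separation of the transport cost

### 5.1 The geometry

Let $T,J\ge1$ be integers. Consider $T$ complete $M$-ary trees of height $J$. Write $h(w)$ for the height of a node, with leaves at height $0$, and write $w1,\dots,wM$ for its children. There are $L:=TM^J$ leaves.

Put $r_0:=\kappa T^{-1/d}$. Choose $T$ balls of radius $r_0$ in $[0,1]^d$ at mutual distance at least $r_0$. For a root $w$, let $\Phi_w$ map $B$ onto the corresponding ball by scaling and translation. Recursively, set $\Phi_{wi}:=\Phi_w\circ\Phi_i$. For every node put $a_w:=\Phi_w(\mathbf e)$ and $b_w:=\Phi_w(-\mathbf e)$.

Each internal node carries the copy $\mathcal N_w:=\Phi_w(\mathcal N)$, which lies in the closure of $\Omega_w:=\Phi_w(\Omega)$. The open sets $\Omega_w$ are disjoint. A copy $\mathcal N_w$ and its parent copy share exactly the vertices $a_w,b_w$, and there are no other intersections. Let $\mathcal G$ be the union of all copies.

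**Lemma 5.1** (Uniform margin). *There is $c_1\in(0,1]$, independent of $T$ and $J$, with the following property. For every arc $e$ of $\mathcal G$, every vertex other than $e^\pm$ is at distance at least $\ell_e+r$ from $o_e$, where $r:=c_1r_0\rho^J$.*

*Proof.* Let $e$ belong to $\mathcal N_w$ and the vertex to $\mathcal N_{w'}$. We bound the distance from the vertex to $B_e$, noting that $B_e\subset\overline{\Omega_w}$. Every copy has scale at least $r_0\rho^J$.

If $w$ and $w'$ are equal or adjacent, this distance is positive by Lemma 4.2. Up to scaling and translation, only finitely many configurations occur, independently of $T$ and $J$.

If the tree path from $w$ to $w'$ has an interior node $u$, then $B_e$ and the vertex lie in different components of $\mathbb R^d\setminus\Omega_u$. These components are separated by a fixed multiple of the scale of $u$.

If $w$ and $w'$ lie in different trees, the distance is at least $r_0$. ∎

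### 5.2 The two priors

Fix $\xi\in\{0,1\}$ and give every root the bit $z_w=\xi$. Going down the trees, draw the bits of the children of $w$ from $\mu_{z_w}$, conditionally independently for different $w$. Define

$$\Theta:=\sum_{w\text{ internal}}\Gamma^{h(w)-1}(\Phi_w)_\#\theta+\sum_{w\text{ leaf}}z_w(\delta_{a_w}-\delta_{b_w}).\tag{3}$$

This signed measure depends only on the bits at the leaves. For an internal node $w$, let $\theta_w$ be the image under $\Phi_w$ of $\theta_{z_w,(z_{w1},\dots,z_{wM})}$. Then

$$\Theta=\sum_{w\text{ internal}}\Gamma^{h(w)-1}\theta_w+\xi\,\Gamma^J\sum_{w\text{ root}}(\delta_{a_w}-\delta_{b_w}).\tag{4}$$

Indeed, for an internal non-root node $w$, the term $\Gamma^{h(w)}z_w(\delta_{a_w}-\delta_{b_w})$ appears with a plus sign in the summand of its parent and with a minus sign in its own summand.

Give each arc $e$ of $\mathcal N_w$ the mass $\gamma_e:=\Gamma^{h(w)}$, and set

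$$Z:=\sum_e\gamma_e,\qquad Q:=\frac1Z\sum_e\gamma_e\delta_{o_e},\qquad P:=\frac1Z\Big(\sum_e\gamma_e\delta_{e^-}-\Theta\Big).$$

The measure $Q$ is deterministic and does not depend on $\xi$.

**Lemma 5.2.** *The measure $P$ belongs to $\mathcal P_d$. There is a deterministic nonnegative measure $P^\circ$, independent of $\xi$, such that*

$$ZP=P^\circ+\sum_{w\text{ leaf}}\big((1-z_w)\delta_{a_w}+z_w\delta_{b_w}\big).\tag{5}$$

*Moreover, $L\le Z\lesssim L$.*

*Proof.* By Lemma 4.1(i), the first sum in (4) is the divergence of some $\phi$ with $0\le\phi_e\le\gamma_e$. Thus

$$ZP=\sum_e\big((\gamma_e-\phi_e)\delta_{e^-}+\phi_e\delta_{e^+}\big)-\xi\,\Gamma^J\sum_{w\text{ root}}(\delta_{a_w}-\delta_{b_w}).\tag{6}$$

So $P$ has total mass one and is nonnegative, except possibly at the points $a_w$ with $w$ a root. By (3), $\Theta$ vanishes at those points, so $P$ is nonnegative there too.

Equation (3) also gives (5) with a fixed signed measure $P^\circ$. For a leaf $w$, this measure has mass $\Gamma-1$ at $a_w$ and nonnegative mass at $b_w$. Elsewhere it equals $ZP$. Hence $P^\circ\ge0$, and so $Z\ge L$.

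Finally, $Z$ is the number of arcs of $\mathcal N$ times $L\sum_{j=1}^J(\Gamma/M)^j$. This is $O(L)$ because $\Gamma<M$. ∎

**Proposition 5.3** (Cost separation). *Let $p\ge1$ and $\Lambda_p:=Z^{-1}\sum_e\gamma_e\ell_e^p$. For every realization of the bits,*

$$W_p(P,Q)^p\le\Lambda_p\quad\text{if }\xi=0,\qquad W_p(P,Q)^p\ge\Lambda_p+\frac{T\Gamma^J}Z\,r^p\quad\text{if }\xi=1.$$

*Proof.* If $\xi=0$, equation (6) describes a coupling that splits the mass at each midpoint between the two endpoints of its arc. Its cost is $\Lambda_p$.

Let $\xi=1$. We build a vertex set $A$ from the roots downward. For each root $w$, include $a_w$ and exclude $b_w$. Suppose membership of $a_w,b_w$ has been decided for an internal node $w$.

- If both are included, include all vertices of $\mathcal N_w$.
- If neither is included, include none.
- If only $a_w$ is included, use the image of the set given by Lemma 4.1(ii) for the bits of $w$ and its children.

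The port condition in that lemma ensures that the fourth case never arises. The choices agree on shared vertices. Hence $A$ is closed in $\mathcal G$, and $\theta_w(A)=0$ for every internal $w$. In the first case this uses that a divergence has total mass zero. By (4), $\Theta(A)=T\Gamma^J$.

The midpoints of the arcs with tail in $A$ therefore have total $Q$-mass $P(A)+T\Gamma^J/Z$. Every coupling sends at least $T\Gamma^J/Z$ of this mass to vertices outside $A$. Since $A$ is closed, that mass does not go to an endpoint of its own arc. By Lemma 5.1, it pays at least $(\ell_e+r)^p\ge\ell_e^p+r^p$ per unit. All other mass leaving a midpoint $o_e$ pays at least $\ell_e^p$ per unit. ∎

## 6 Indistinguishability and the minimax bound

Let $\mathbb P_\xi$ be the law of $N$ independent observations from $P$, averaged over the bits.

**Lemma 6.1.** $\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le T(M^2N/L)^{k^J}$.

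*Proof.* By (5), an observation can be generated by first drawing a label, independently of all bits. Each leaf is the label with probability $1/Z$, and otherwise the label is "background". A leaf label $w$ produces $a_w$ or $b_w$ according to $z_w$. A background label produces a draw from the normalization of $P^\circ$.

Condition on the $N$ labels. Call a leaf *exposed* if it occurs among them. Call an internal node exposed if at least $k$ of its children are exposed.

We claim that if $w$ is not exposed, then the law of the bits at the exposed leaves of its subtree is the same for $z_w=0$ and $z_w=1$. For a leaf this is trivial. For an internal node, the subtrees of its children are independent given the children's bits. By induction, the joint law of their exposed leaf bits depends only on the bits of the exposed children. There are fewer than $k$ of these, so the claim follows from Proposition 2.5(a).

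Thus the total variation distance is at most the probability that some root is exposed. An exposed root has a complete $k$-ary subtree of height $J$ whose $k^J$ leaves are all exposed. For each root there are at most $M^{k+\dots+k^J}\le M^{2k^J}$ candidate subtrees. Any given $k^J$ leaves all occur among the labels with probability at most $(N/Z)^{k^J}$. A union bound and $Z\ge L$ finish the proof. ∎

**Proof of Theorem 2.2.** By symmetry, assume $n=N$. Choose $p_0\in(1,3/2)$ with $\rho^{p_0-1}\ge1/2$, and let $1\le p\le p_0$. Our choice $C=2/\kappa$ gives

$$\kappa\rho^{p-1}\,\Gamma/M\ge k^{-\varepsilon}.\tag{7}$$

Let $J$ be the least integer with $k^J\ge\log(6MN)$, and put $T:=\lceil3M^{2-J}N\rceil$. Then $J\ge1$, $k^J\lesssim\log N$ and $T\le3MN$. Since $M^J$ is at most a constant times a fixed power of $\log N$,

$$3M^2N\le L\le3M^2N+M^J\lesssim N.$$

Lemma 6.1 now gives

$$\operatorname{TV}(\mathbb P_0,\mathbb P_1)\le3MN\cdot3^{-k^J}\le\tfrac12.$$

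Adding an independent sample of any size from the fixed measure $Q$ does not change this distance.

Put $u:=T\Gamma^Jr^p/Z$. By Proposition 5.3, the distance $W_p(P,Q)$ is at most $\Lambda_p^{1/p}$ under the first prior and at least $\Lambda_p^{1/p}+s$ under the second, where

$$s:=(\Lambda_p+u)^{1/p}-\Lambda_p^{1/p}.$$

Both $\Lambda_p$ and $u$ are at most $r_0^p$, so the mean value theorem gives $s\ge u\,r_0^{1-p}/(2p)$. Using $Z\lesssim TM^J$, the identity $r_0\rho^J=\kappa^{J+1}L^{-1/d}$, and (7), we obtain

$$s\gtrsim\Big(\frac\Gamma M\Big)^Jr_0\,\rho^{Jp}=\kappa\Big(\frac{\kappa\rho^{p-1}\Gamma}M\Big)^JL^{-1/d}\gtrsim k^{-\varepsilon J}N^{-1/d}\gtrsim N^{-1/d}(\log N)^{-\varepsilon}.$$

Given any estimator, test $\xi$ by comparing $\widehat W$ with $\Lambda_p^{1/p}+s/2$. The two error probabilities sum to at least $1/2$. So under one of the priors, $|\widehat W-W_p(P,Q)|\ge s/2$ with probability at least $1/4$. Hence $\mathfrak M^{\rm abs}_{n,m,d,p}\ge s/8$. Jensen's inequality gives the bound for squared loss. ∎

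## Conclusion

In every fixed dimension $d\ge3$, the rate $(N\log N)^{-1/d}$ is unattainable for $W_1$, and for $W_p$ with $p$ sufficiently close to $1$. For $W_1$, the plug-in estimator is minimax optimal up to a factor $(\log N)^{o(1)}$.

Two questions remain. We do not know whether that factor can be replaced by a constant. We also neither prove nor refute the rate $(N\log N)^{-1/d}$ for larger $p$, including $p=2$. The long arcs near the roots cost us the factor $\rho^{J(p-1)}$, which is affordable only when $p$ is near $1$.
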